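\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\smax}{\mathtt{smax}}
\newcommand{\ZZ}{\mathbb{Z}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\ind}{\mathbb{I}}
\newcommand{\tinit}{t_{\sf init}}
\newcommand{\unif}{\lambda_{\sf unif}}
\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}

\title{On Phase Alignment in Modular Addition:\\ A Short Proof with Sharp Alignment Times}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short, self-contained proof of the phase alignment theorem of He, Wang, Chen and Yang for two-layer quadratic networks trained on modular addition. The theorem describes how long a neuron needs to align its input and output phases, how large it is at that time, and how the final phases are distributed. Our proof follows one complex cubic $S$ in the Fourier coefficients of the neuron. This cubic moves along a horizontal line, and an explicit function of $|S|+\Re S$ decreases at a rate that is constant up to a factor of six. One integration then gives the alignment time for every tolerance and every initial phase that aligns, without splitting into cases. The estimate implies the original one, and shows that the original constants must degenerate near the anti-aligned state. Single-frequency preservation and the lottery ticket mechanism follow in a few more lines, both in stronger form.
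\end{abstract}

\tableofcontents

\section{Introduction}

Modular addition is one of the few tasks for which the features learned by a neural network can be written down. Each neuron of a trained two-layer network carries one Fourier frequency, and its output phase is twice its input phase \citep{gromov2023}. \citet{he2026a} explained how gradient flow creates this pattern from a small initialization. Their main result on the dynamics is the \emph{phase alignment theorem} (\S5.5 and \S B.5 of their paper), which answers two questions.
\begin{enumerate}
\item[({\sf Q1})] \textbf{Alignment:} How long does a neuron take to align, and how much does it grow meanwhile?
\item[({\sf Q2})] \textbf{Phase Symmetry:} What is the law of the final phases under random initialization?
\end{enumerate}
The original proof works in polar coordinates. It treats small and large initial misalignments separately and joins the two cases with a time-reflection lemma.

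In this paper, we answer both questions by a shorter route. Let $z$ and $w$ be the input and output Fourier coefficients of a neuron, and let $S=z^2\bar w$. For ({\sf Q1}), we show that, in normalized units, the function
\[
\log\big(1+(|S|+\Re S)^{-1/3}\big)
\]
decreases at a rate between $1/3$ and $2$. It is therefore a \emph{clock}, from which the alignment time can be read off. For ({\sf Q2}), we use the rotational symmetry of the flow. The result is Theorem~\ref{thm:main}. Corollary~\ref{cor:original} recovers the original formulas from it, and Remark~\ref{rem:reading} identifies the points at which the original statement needs qualification. We also derive the companion results on frequency preservation (Theorem~\ref{thm:single}) and frequency competition (Corollary~\ref{cor:lottery}). No result of \citet{he2026a} is used in any proof.

\subsection{Related Work}

\paragraph{Modular Addition and Training Dynamics.}
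Fourier features in modular addition were identified by \citet{nanda2023} and \citet{gromov2023}. \citet{tian2024} organizes the loss by cubic monomials in complex Fourier coefficients, and $S$ is one such monomial. \citet{kunin2025} study feature emergence through the growth of decoupled small neurons. The model, the statements we reprove, and the polar form of the two conservation laws we use are due to \citet{he2026a}.

Two later papers are close to ours. \citet{he2026b} obtain alignment rates and uniform phases for Abelian groups under a different flow, which is projected onto spheres. \citet[Proposition~2]{wang2026} write complex mode equations for a network with two input embeddings. They show that the first frequency to blow up dominates and that its phases align at blow-up. That proposition gives neither an alignment time nor a limiting law. A comparison of proofs is in \S\ref{ap:comparison}.

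\paragraph{Resonant Wave Interactions.}
The mode equations are a degenerate three-wave system. Its invariants and its solution by elliptic functions are classical \citep{armstrong1962}, as is its explosive version \citep{coppi1969,pfirsch1990}. Phase coherence in a resonant triad is studied by \citet{andrade2023}. The conservation of $\Im S$ is the familiar principle behind the method of steepest descent, and the other invariant is an instance of layer balancedness \citep{du2018}. We claim none of these facts as new. Our contribution is the clock, and the short quantitative proof that it permits.

\paragraph{Notation.}
Let $p$ be an odd prime and $\mathcal K=\{1,\dots,(p-1)/2\}$. Vectors in $\RR^p$ are indexed by $\ZZ_p$, and $e_j$ is the $j$-th basis vector. We write $\chi_k[j]=\exp(2\pi i kj/p)$, $\smax$ for the softmax map, and $\unif$ for the uniform law on $\RR/2\pi\ZZ$. The relation $A\asymp B$ means that $A/B$ lies between two positive absolute constants. In $A\asymp_\eta B$ the constants may depend on $\eta$.

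\section{Preliminaries}

\paragraph{Two-Layer Neural Network.}
The parameters are $\Theta=(\theta_m,\xi_m)_{m\le M}$ with $\theta_m,\xi_m\in\RR^p$. The logits and the cross-entropy loss on the full dataset are
\[
f(x,y)=\sum_{m=1}^M\xi_m\,(\theta_m[x]+\theta_m[y])^2,\qquad
\ell=-\sum_{x,y\in\ZZ_p}\log\smax(f(x,y))[x+y].
\]

\paragraph{Gradient Flow and Main Flow.}
With the residual $r_{xy}=e_{x+y}-\smax(f(x,y))$, the gradient flow $\dot\Theta=-\nabla\ell$ reads
\begin{equation}\label{eq:flow}
\dot\xi_m[j]=\sum_{x,y}r_{xy}[j]\,(\theta_m[x]+\theta_m[y])^2,\qquad
\dot\theta_m[j]=4\sum_{x}\langle r_{xj},\xi_m\rangle\,(\theta_m[x]+\theta_m[j]).
\end{equation}
The \emph{main flow} is \eqref{eq:flow} with the softmax replaced by the uniform vector, so that $r_{xy}=e_{x+y}-\mathbf 1/p$. It is the subject of the phase alignment theorem. Neurons do not interact under the main flow, so we drop the index $m$ when discussing one of them.

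\begin{assumption}[Initialization]\label{as:init}
The neurons are independent. Each draws a frequency $k^\star$ uniformly from $\mathcal K$ and independent phases $\phi(0),\psi(0)\sim\unif$. It starts from $\theta=\kappa\Re(e^{i\phi(0)}\chi_{k^\star})$ and $\xi=\kappa\Re(e^{i\psi(0)}\chi_{k^\star})$, where $\kappa>0$ is the initialization scale.
\end{assumption}

\section{Training Dynamics for Feature Emergence}\label{sec:dynamics}

\subsection{Main Flow in the Fourier Domain}

Mean-zero weights have unique expansions $\theta=\sum_{k\in\mathcal K}\Re(z_k\chi_k)$ and $\xi=\sum_{k\in\mathcal K}\Re(w_k\chi_k)$ with complex coefficients.

\begin{lemma}[Mode Equations]\label{lem:modes}
The main flow keeps mean-zero weights mean-zero, and
\begin{equation}\label{eq:modes}
\dot z_k=2p\,\bar z_kw_k,\qquad \dot w_k=p\,z_k^2,\qquad k\in\mathcal K.
\end{equation}
\end{lemma}

The proof is in \S\ref{ap:modes}. In particular, a frequency that starts at zero stays at zero. Under Assumption~\ref{as:init}, a neuron is therefore described by the pair
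\[
z=z_{k^\star}=\alpha e^{i\phi},\qquad w=w_{k^\star}=\beta e^{i\psi},\qquad \alpha(0)=\beta(0)=\kappa .
\]

\subsection{Neuron-Wise Phase Alignment}

Let $D\in(-\pi,\pi]$ be $2\phi-\psi$ modulo $2\pi$, and let $d=|D(0)|$ be the initial misalignment. Let $[0,T)$ be the maximal interval of existence of the neuron, and set $t_\delta=\inf\{t:|D(t)|\le\delta\}$.

The cubic $S=z^2\bar w$ has argument $D$, and its derivative is a positive real number. Hence $S$ moves to the right along a horizontal line, which pushes $D$ toward zero. We measure the progress of this motion with
\[
\Lambda(u)=\log(1+u^{-1/3}),\qquad u>0.
\]

\begin{theorem}[Phase Alignment]\label{thm:main}
Consider a neuron under the main flow with $\alpha(0)=\beta(0)=\kappa$.
\begin{enumerate}
\item[(i)] \textbf{Convergence.} If $d<\pi$, then $p\kappa T\le3\Lambda(1+\cos d)$. As $t\uparrow T$, we have $\beta\to\infty$, $|D|$ tends monotonically to $0$, and both phases converge. If $d=\pi$, then $D\equiv\pi$.
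\item[(ii)] \textbf{Time.} For all $0<\delta\le d<\pi$,
\[
\tfrac12L\le p\kappa\,t_\delta\le3L,\qquad\text{where}\quad L=\Lambda(1+\cos d)-\Lambda\big(\sin d\cdot\cot(\delta/2)\big).
\]
\item[(iii)] \textbf{Magnitude.} In the same range, $b=\beta(t_\delta)/\kappa$ satisfies $b(2b^2-1)=\sin d/\sin\delta$.
\item[(iv)] \textbf{Limiting Law.} Under Assumption~\ref{as:init}, hold the phases at their limits for $t\ge T$, and let $\rho_t$ be the law of $(\phi(t),\psi(t))$. Then $\rho_0=\unif^{\otimes2}$, every $\rho_t$ has uniform marginals, and $\rho_t$ converges weakly to the image $\rho_\infty$ of $\unif$ under $\varphi\mapsto(\varphi,2\varphi)$.
\end{enumerate}
\end{theorem}

The proof is in \S\ref{ap:main}. Since the neurons are i.i.d., $\rho_t$ is also the almost sure limit of their empirical phase distribution as $M\to\infty$.

In our notation, \citet{he2026a} state the limiting law in (iv) together with the following estimates for sufficiently small $\delta$:
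\begin{equation}\label{eq:original}
t_\delta\asymp\frac{1-(\delta/\sin d)^{1/3}+\max\{d-\pi/2,0\}}{p\kappa},\qquad
\beta(t_\delta)\asymp\kappa\Big(\frac{\sin d}{\delta}\Big)^{1/3}.
\end{equation}
These follow from Theorem~\ref{thm:main}, with the dependence of the constants made explicit.

\begin{corollary}\label{cor:original}
Let $0<\delta\le d<\pi$ and $\eta>0$.
\begin{enumerate}
\item[(i)] If $d\le\pi-\eta$, then $p\kappa\,t_\delta\asymp_\eta1-\{\tan(\delta/2)/\tan(d/2)\}^{1/3}$.
\item[(ii)] If $\delta\le\frac12\sin d$, then $p\kappa\,t_\delta\asymp\log\frac{2\pi}{\pi-d}$ and $\beta(t_\delta)\asymp\kappa(\sin d/\delta)^{1/3}$.
\end{enumerate}
In particular, for $\delta\le\frac12\sin d$, the magnitude estimate in \eqref{eq:original} holds with absolute constants, and the time estimate holds with $\asymp_\eta$ whenever $d\le\pi-\eta$.
\end{corollary}

The proof is in \S\ref{ap:original}.

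\begin{remark}[Reading the Original Statement]\label{rem:reading}
The qualifications above are forced by the flow itself.
\begin{enumerate}
\item[(a)] The time estimate in \eqref{eq:original} is false with absolute constants. Its numerator is bounded, whereas $p\kappa t_\delta$ diverges logarithmically as $d\uparrow\pi$. At $d=\pi$ the neuron never aligns. The original upper bound for $d>\pi/2$ also contains a factor $1/\sin d$, which is absorbed into $\asymp$.
\item[(b)] The tolerance in \eqref{eq:original} must be small relative to $\sin d$. At $\delta=\sin d$ with $0<d\le\pi/2$, the numerator vanishes although $t_\delta>0$.
\item[(c)] The main flow blows up in finite time, so $\rho_\infty$ has to be read as the law of the terminal phases.
\end{enumerate}
Parts (ii) and (iii) of Theorem~\ref{thm:main} need neither restriction (a) nor restriction (b).
\end{remark}

\subsection{Preservation of the Single-Frequency Pattern}

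We now return to the gradient flow $\Theta$. Let $\bar\Theta$ be the main flow with the same initial value, and let $\|\cdot\|$ denote the largest absolute entry. Fix $K\ge1$, and end the initial stage at $\tinit=\inf\{t:\|\Theta(t)\|\ge K\kappa\}$.

\begin{theorem}[Single-Frequency Preservation]\label{thm:single}
There is a constant $C_K$, depending only on $K$, with the following property. Suppose that Assumption~\ref{as:init} holds and $C_KM\kappa^3<1$. On the event that some neuron has $d\le\pi/2$, which has probability $1-2^{-M}$,
\[
\tinit\le\frac{3}{p\kappa},\qquad \sup_{t\le\tinit}\|\Theta(t)-\bar\Theta(t)\|\le C_KM\kappa^4.
\]
Consequently, in every neuron, each frequency other than $k^\star$ has magnitude at most $2C_KM\kappa^4$ throughout $[0,\tinit]$. This is $o(\kappa)$ when $\kappa=o(M^{-1/3})$.
\end{theorem}

The proof is in \S\ref{ap:single}. The corresponding theorem of \citet[\S B.4]{he2026a} assumes that some neuron remains well aligned during the whole initial stage. Here only the initial phases are constrained.

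\section{Theoretical Extensions}\label{sec:extensions}

\subsection{Lottery Ticket Mechanism}

Suppose now that every frequency of a neuron starts with $|z_k|=|w_k|=\kappa$ and independent uniform phases. Let $d_k$ be the initial misalignment of frequency $k$, let $k^\star$ minimize $d_k$, and assume $p\ge5$. For $\varepsilon\in(0,1)$, define
\[
t_\varepsilon^{\sf dom}=\inf\Big\{t:\max_{k\ne k^\star}|w_k(t)|\le\varepsilon|w_{k^\star}(t)|\Big\}.
\]

\begin{corollary}\label{cor:lottery}
Under the main flow, with probability at least $1-2^{-(p-1)/2}$, we have $t^{\sf dom}_\varepsilon\le3\log2/(p\kappa)$ for all $\varepsilon\in(0,1)$.
\end{corollary}

The proof is in \S\ref{ap:lottery}. Compared with \citet[\S6.1]{he2026a}, the bound saves a factor $\log p$, and the failure probability is exponentially rather than polynomially small.

\subsection{From Aligned Phases to the Indicator}

For completeness, we record how aligned and symmetric phases solve the task. The statement and the calculation are those of \citet[\S4]{he2026a}, written in complex notation.

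\begin{proposition}\label{prop:indicator}
Suppose that each neuron has a single frequency, that each $k\in\mathcal K$ is carried by exactly $N$ neurons, and that $z_m^2\bar w_m=a>0$ for all $m$. Suppose also that $\sum_me^{2i\phi_m}=\sum_me^{4i\phi_m}=0$ within each frequency group. Then
\[
f(x,y)[j]=\frac{aN}{2}\Big\{-1+\frac p2\,\ind(j=x+y)+\frac p4\,\ind(j=2x)+\frac p4\,\ind(j=2y)\Big\},
\]
and $\|\smax(f(x,y))-e_{x+y}\|_1\le2p\exp(-aNp/8)$.
\end{proposition}

The proof is in \S\ref{ap:indicator}.

\section{Conclusion}

Phase alignment under the main flow comes down to the horizontal motion of one cubic and to one differential inequality. These give the alignment time within a factor of six, and rotational symmetry gives the limiting law. As in the original work, the link to the cross-entropy flow covers only the initial stage. We make no claim about that flow once the logits become large.

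\appendix

\section{Proof of Results in Section \ref{sec:dynamics}}

\subsection{Proof of Lemma \ref{lem:modes}: Mode Equations}\label{ap:modes}

\begin{proof}
Put $r_{xy}=e_{x+y}-\mathbf 1/p$ in \eqref{eq:flow} and expand. For mean-zero $\theta$ and $\xi$, only the cross terms remain:
\[
\dot\xi[j]=2\sum_x\theta[x]\,\theta[j-x],\qquad \dot\theta[j]=4\sum_x\xi[x+j]\,\theta[x].
\]
By orthogonality of characters, the two sums equal $\frac p2\sum_k\Re(z_k^2\chi_k[j])$ and $\frac p2\sum_k\Re(\bar z_kw_k\chi_k[j])$. Both have mean zero, so the mean-zero subspace is invariant. Comparing coefficients gives \eqref{eq:modes}.
\end{proof}

\subsection{Proof of Theorem \ref{thm:main}: Phase Alignment}\label{ap:main}

\begin{proof}
Measure $z,w$ in units of $\kappa$ and time in units of $1/(p\kappa)$. Then
\[
\dot z=2\bar zw,\qquad\dot w=z^2,\qquad\alpha(0)=\beta(0)=1.
\]

\paragraph{Step 1: The Cubic Moves Horizontally.}
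For $S=z^2\bar w=\alpha^2\beta e^{iD}$, the product rule gives
\begin{equation}\label{eq:three}
\partial_t\alpha^2=4\Re S,\qquad\partial_t\beta^2=2\Re S,\qquad\dot S=\alpha^2(4\beta^2+\alpha^2).
\end{equation}
Hence $\alpha^2=2\beta^2-1$, and so $\beta^2\ge1/2$. Also $z$ never vanishes, because it solves the linear equation $\dot z=2w\bar z$ with $z(0)\ne0$. Thus $S\ne0$, and $\dot S$ is real and positive. Since $S(0)=e^{iD(0)}$, it follows that
\begin{equation}\label{eq:line}
|S|=\beta(2\beta^2-1),\qquad|S|\sin|D|=\sin d,\qquad\Re S\ge-1.
\end{equation}
If $d\in\{0,\pi\}$, then $S$ is real and nonzero, so $D$ is constant. Otherwise $S$ moves to the right on a horizontal line off the real axis, so $|D|$ is strictly decreasing. From now on let $d<\pi$.

\paragraph{Step 2: The Clock.}
Let $Y=|S|+\Re S>0$. Since $\dot S$ is real, $\partial_t|S|=\dot S\Re S/|S|$. Therefore
\[
\dot Y/Y=\dot S/|S|=4\beta+\alpha^2/\beta\in[4\beta,6\beta].
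\]
Next we claim that
\begin{equation}\label{eq:sandwich}
\beta\le1+Y^{1/3}\le4\beta.
\end{equation}
The left inequality is trivial for $\beta\le1$. For $\beta\ge1$, \eqref{eq:line} gives $\beta^3\le|S|\le1+Y$. The right inequality follows from $1\le2\beta$ and $Y\le2|S|\le4\beta^3$. Combining the last two displays,
\begin{equation}\label{eq:clock}
-\partial_t\Lambda(Y)=\frac{\dot Y/Y}{3(1+Y^{1/3})}\in\Big[\frac13,\,2\Big].
\end{equation}

\paragraph{Step 3: Reading the Clock.}
We have $Y(0)=1+\cos d$ and $\Lambda>0$, so \eqref{eq:clock} forces $T\le3\Lambda(1+\cos d)$. A solution with finite lifespan leaves every compact set, so $\beta\to\infty$ and $|S|\to\infty$ as $t\uparrow T$. By \eqref{eq:line}, $D\to0$. For $0<\delta\le d$ we thus have $|D(t_\delta)|=\delta$, and \eqref{eq:line} gives (iii). It also gives
\[
Y(t_\delta)=|S(t_\delta)|(1+\cos\delta)=\sin d\cdot\cot(\delta/2).
\]
Integrating \eqref{eq:clock} over $[0,t_\delta]$ yields $t_\delta/3\le L\le2t_\delta$, which is (ii).

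\paragraph{Step 4: The Terminal Phases.}
Choose $\phi$ and $\psi$ continuously in time. Since $|\dot\psi|=|\Im S|/\beta^2\le2$ and $T<\infty$, the phase $\psi$ converges. As $2\phi-\psi-D$ is a constant in $2\pi\ZZ$, the phase $\phi$ converges too, and the limits satisfy $\psi=2\phi$ modulo $2\pi$. This completes (i).

Under Assumption~\ref{as:init}, $d<\pi$ almost surely, so $\rho_t$ converges weakly to the law of these limits. For each $\gamma\in\RR$, the rotation $(z,w)\mapsto(e^{i\gamma}z,e^{2i\gamma}w)$ maps solutions to solutions and preserves the initial law. Hence both marginals of $\rho_t$ are rotation invariant, and so uniform, for every $t\in[0,\infty]$. Together with $\psi=2\phi$ at $t=\infty$, this proves (iv).
\end{proof}

\subsection{Proof of Corollary \ref{cor:original}: The Original Estimates}\label{ap:original}

\begin{proof}
Write $Y_0=1+\cos d$ and $Y_\delta=\sin d\cdot\cot(\delta/2)$, so that $Y_0/Y_\delta=\tan(\delta/2)/\tan(d/2)$. If $d\le\pi-\eta$, then $Y_0\asymp_\eta1$, and the mean value theorem gives $L\asymp_\eta Y_0^{-1/3}-Y_\delta^{-1/3}$. This is (i).

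If $\delta\le\frac12\sin d$, then $Y_\delta\ge2\delta\cot(\delta/2)\ge3$, while $Y_0\le2$. Hence $L\asymp\Lambda(Y_0)$. Since $Y_0\asymp(\pi-d)^2$, this is $\asymp\log\frac{2\pi}{\pi-d}$. In Theorem~\ref{thm:main}(iii) we have $\sin d/\sin\delta\ge1$, so $b\ge1$ and $b^3\asymp\sin d/\delta$. This is (ii). In the same range, the numerator in \eqref{eq:original} lies in $[1/5,\,1+\pi/2]$, so the last assertion follows from (ii).
\end{proof}

\subsection{Proof of Theorem \ref{thm:single}: Single-Frequency Preservation}\label{ap:single}

\begin{proof}
Set $R=2K\kappa$ and $C_K=64K^4e^{192K}$. The hypothesis implies $8MR^3\le1$.

\paragraph{Step 1: Comparing the Vector Fields.}
By \eqref{eq:flow}, each coordinate of the main vector field is a quadratic form whose absolute coefficients sum to at most $16p$. This field is therefore $32pR$-Lipschitz on $\{\|\Theta\|\le R\}$. On the same set the logits are at most $4MR^3$ in absolute value. Each softmax entry then differs from $1/p$ by at most $(e^{8MR^3}-1)/p\le16MR^3/p$. By \eqref{eq:flow} again, the two vector fields differ by at most $128pMR^5$. As long as both flows stay in this set and $t\le3/(p\kappa)$, Gr\"onwall's inequality gives
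\begin{equation}\label{eq:gronwall}
\|\Theta(t)-\bar\Theta(t)\|\le4MR^4e^{32pRt}\le C_KM\kappa^4<\kappa.
\end{equation}

\paragraph{Step 2: Bounding the Initial Stage.}
By Theorem~\ref{thm:main}(i), a neuron with $d\le\pi/2$ blows up under the main flow by time $3\log2/(p\kappa)$. Hence $\|\bar\Theta\|$ first reaches $R$ at some time $\tau<3/(p\kappa)$. If $\tau\le\tinit$, then \eqref{eq:gronwall} gives $\|\Theta(\tau)\|>R-\kappa\ge K\kappa$, which contradicts the definition of $\tinit$. So $\tinit<\tau$, and \eqref{eq:gronwall} holds on $[0,\tinit]$.

By Lemma~\ref{lem:modes}, the main flow has no component outside each neuron's initial frequency. A Fourier magnitude of a vector is at most twice its largest absolute entry, which gives the bound on the other frequencies. Finally, the $M$ initial misalignments are independent and uniform on $[0,\pi]$, which gives the probability.
\end{proof}

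\section{Proof of Results in Section \ref{sec:extensions}}

\subsection{Proof of Corollary \ref{cor:lottery}: Lottery Ticket}\label{ap:lottery}

\begin{proof}
The frequencies evolve separately by Lemma~\ref{lem:modes}. In the units of \S\ref{ap:main}, let $B_d=\beta^2$ for a mode with initial misalignment $d$, and let $T(d)$ be its lifespan. By \eqref{eq:three},
\[
\ddot B_d=2(2B_d-1)(6B_d-1),\qquad B_d(0)=1,\qquad\dot B_d(0)=2\cos d.
\]
The right-hand side is increasing in $B_d\ge1/2$. For $d<d'$, the difference $B_d-B_{d'}$ starts at zero with positive slope and is convex while it is nonnegative. Hence $B_d\ge B_{d'}$ while both exist. For $d\le\pi/2$ we have $\dot B_d=2\Re S>0$ for $t>0$, and \eqref{eq:line} gives
\[
T(d)=\int_1^\infty\frac{\mathrm dB}{2\sqrt{B(2B-1)^2-\sin^2d}}.
\]
This is strictly increasing on $[0,\pi/2]$.

With probability $1-2^{-(p-1)/2}$, the $d_k$ are distinct and $d_{k^\star}<\pi/2$. Choose $d'\in(d_{k^\star},\pi/2]$ with $d'\le d_k$ for all $k\ne k^\star$. Each $B_{d_k}$ with $k\neq k^\star$ is at most $B_{d'}$, which is bounded on $[0,T(d_{k^\star})]$. Meanwhile $B_{d_{k^\star}}\to\infty$ at the end of this interval. Thus every dominance level is reached before $T(d_{k^\star})\le3\log2$.
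\end{proof}

\subsection{Proof of Proposition \ref{prop:indicator}: The Indicator}\label{ap:indicator}

\begin{proof}
A neuron of frequency $k$ contributes
\[
(\Re u)^2\Re v=\tfrac14\Re(u^2\bar v+u^2v+2|u|^2v),\qquad u=z(\chi_k[x]+\chi_k[y]),\quad v=w\chi_k[j].
\]
The three terms carry the factors $z^2\bar w=a$, $z^2w=ae^{4i\phi}$ and $|z|^2w=ae^{2i\phi}$. The last two cancel within each frequency group, which leaves
\[
f(x,y)[j]=\frac{aN}4\sum_{k\in\mathcal K}\Re\big(\chi_k[2x-j]+2\chi_k[x+y-j]+\chi_k[2y-j]\big).
\]
The formula follows from $\sum_{k\in\mathcal K}\Re\chi_k[n]=(p\,\ind(n=0)-1)/2$. The residues $2x$, $2y$ and $x+y$ are either all equal or all distinct, so the correct logit leads by at least $aNp/8$. The incorrect labels then have total softmax mass at most $p\exp(-aNp/8)$, and the $\ell_1$ error is twice that mass.
\end{proof}

\section{Comparison with Existing Results}\label{ap:comparison}

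The table lists the steps in the proof of the phase alignment theorem by \citet[\S B.3 and \S B.5]{he2026a}, together with what replaces them here.

\begin{center}
\renewcommand{\arraystretch}{1.25}
\begin{tabular}{p{0.51\textwidth}p{0.41\textwidth}}
\toprule
Original proof & This paper\\
\midrule
Trigonometric expansion of the gradient and conversion to four polar equations & Two convolutions (Lemma~\ref{lem:modes})\\
A lemma for the conservation laws and for excluding jumps modulo $2\pi$ & The product rule \eqref{eq:three}\\
A time-reflection lemma at $|D|=\pi/2$ & Not needed\\
Separate time estimates above and below $\pi/2$ & The single inequality \eqref{eq:clock}\\
An integral formula for the phase and an independence argument & Rotation invariance\\
\bottomrule
\end{tabular}
\end{center}

One could instead compute $t_\delta$ exactly as an elliptic integral, as in the three-wave literature. That integral would still have to be estimated, and its form changes at the turning point $|D|=\pi/2$, where $\beta$ stops decreasing. The variable $|S|+\Re S$ increases throughout the motion, which is why one estimate covers the whole trajectory.

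\end{document}
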